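# On the Optimality of Mismatched Oblivious Relays over Finite-Input Analytic Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** An oblivious relay describes its observation to a decoder over a link of rate $B$. If it may use any compression rule, the capacity is the information bottleneck (IB) function. We study a relay that must forward the index of the nearest codeword under a fixed metric, while its codebook and the decoder are arbitrary. We assume a fixed input distribution on a finite alphabet and positive real-analytic output densities. For smooth, square-integrable metrics on a finite reproduction alphabet, we determine exactly when the mismatch costs no rate. This happens if and only if the metric is a weighted sum of the log-likelihoods of a nested, possibly infinite, family of coarsenings of an IB-optimal test channel. In that case superposition codebooks approach the bound. When the densities are also log-concave, we give a single-letter upper bound for all relays with convex cells. It shows that on the Gaussian channel, Euclidean quantization with arbitrary real codebooks is strictly suboptimal for every finite constellation and every $B>0$.

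## I. Introduction

An oblivious relay observes the output of a noisy channel without knowing the codebook in use, and describes it to the decoder over a link of rate $B$. With i.i.d. codebooks, the capacity is the IB function [2]–[4]. The usual scheme for attaining it tailors the compression rule to the channel. A deployed relay, however, often contains a fixed quantizer, which searches a codebook for the word nearest to its observation. Dikshtein, Weinberger and Shamai [1] introduced this *mismatched relay*, derived a rate achieved by a random relay codebook, and left converse bounds open.

A converse faces two obstacles. First, a structured codebook can undo a mismatch that a random codebook cannot [5], [6]. Second, the decoder knows the relay's codebook, so what it learns about one sample may depend on the whole codeword, and need not be visible in the corresponding letter. We overcome both for the question of whether the mismatch costs anything. All our results concern a fixed input distribution on a finite alphabet and positive analytic output densities.

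The paper is organized as follows. In Sec. II we characterize the smooth, square-integrable metrics on a finite reproduction alphabet for which some codebook attains the IB bound. We deduce that such a metric must compute a posterior mean of the input, and we work out the binary-input case. In Sec. III we allow arbitrary real codebooks and prove a single-letter converse for convex cells on log-concave channels. Sec. IV concludes. The proofs are in the appendices.

*Related Work.* Later work on the setting of [1] treats error exponents [7] and the computation of mismatched-decoder rates [8]. For source coding, Lapidoth [5] gave a random-coding bound and a multi-letter formula. Kanabar and Scarlett [6] analyzed two-layer superposition codebooks and gave an example in which they remove the loss. Our direct part extends their construction, and our converse shows that no other structure is needed. Le Treust and Tomala gave a converse [9] and proposed a single-letter formula [10] for finite sources, neither of which is used here. For mismatched decoding, see the survey [11] and the converses [12], [13].

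The layered structure below is akin to the generalized random energy model [14] and to nested logit models [15]. The converse borrows the idea of revealing a few random coordinates [16] and that of convexity along displacements [17].

## II. Information Bottleneck Channel with a Fixed Relay Metric

### A. Continuous-Output Memoryless Channels

We make the following assumptions on the channel and the metric.

- **(C)** The input alphabet $\mathcal X$ is finite and $P_X$ is fixed and positive. The output densities $w_x$ on $\mathbb R^d$ are positive, real-analytic and not all equal.
- **(M)** The reproduction alphabet $\mathcal Z$ is finite. Each $d_0(\cdot,z)$ is smooth and square-integrable under $p=\sum_xP_X(x)w_x$.

Adding a function of $y$ to $d_0$ changes nothing, so (M) need only hold after such an addition. We write $\sigma_x(y)=P_X(x)w_x(y)/p(y)$ for the posterior.

A code of length $n$ and rates $(R,B)$, in nats, has three parts:

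- a transmitter codebook of $e^{nR}$ words drawn i.i.d. from $P_X$, unknown to the relay;
- an arbitrary fixed relay codebook $\{z^n(w)\}$ of at most $e^{nB}$ words, from which the relay sends the smallest index $W$ minimizing $\sum_i d_0(Y_i,z_i(w))$;
- an arbitrary decoder, which knows $W$ and both codebooks.

**Definition 1.** The capacity $C(B)$ is the supremum of the rates $R$ at which the error probability, averaged over the transmitter codebook, can be made to vanish.

A *test channel* is a variable $U$ with $X-Y-U$. We write $q_u$ for the density of $Y$ given $U=u$. Every metric satisfies
$$C(B)\le \mathrm{IB}(B)=\max\{I(X;U): I(Y;U)\le B\}.$$
A maximizer is called *optimal at* $B$. For an optimal test channel, $\log(q_U/p)$ is bounded (Lemma 5).

**Definition 2.** The metric $d_0$ is *layered* for such a $U$ if some extension of the probability space of $U$ carries a $\mathcal Z$-valued variable $Z$ and a decreasing family of $\sigma$-fields $(\mathcal G_T)_{T>0}$ with the following properties. Put $p_T=E[q_U|\mathcal G_T]$ and $L_T=p_T/p$.

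- **(L1)** $p_T=q_U$ for all small $T$, and $p_T\to p$ in mean as $T\to\infty$.
- **(L2)** For every $T$, the random function
$$v_T(y)=-d_0(y,Z)-\int_0^T\log L_t(y)\,dt$$
is $\mathcal G_T$-measurable up to an additive constant.

With finitely many layers, the condition reads
$$-d_0(y,Z)=\varphi(y,V_0)+b(V_K)+\sum_{j=1}^K c_j\log p(y|V_j),\qquad c_j>0 .$$
Here each $V_j$ determines $V_{j-1}$, the time-sharing variable $V_0$ is independent of $Y$, and $V_K$ determines $Z$ and satisfies $p(\cdot|V_K)=q_U$. A matched metric has one layer. A sum of matched metrics for parallel channels, with unequal weights, has several. The definition does not require $q_U$ to be a function of $Z$.

Our main result is the following.

**Theorem 1.** *Assume (C) and (M), and let $B>0$. Then $C(B)=\mathrm{IB}(B)$ if and only if $d_0$ is layered for some test channel that is optimal at $B$. In that case, every rate below $\mathrm{IB}(B)$ is achieved by a superposition relay codebook with finitely many layers.*

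*Proof:* The direct part is in App. B and the converse is in App. C. ∎

The converse extracts the layers from an arbitrary good codebook. We degrade the relay's observation slightly, by an amount proportional to $T$, and let $\mathcal G_T$ record what the other samples then reveal about a given sample. Condition (L2) emerges as the stationarity condition of a concave program.

### B. A Necessary Condition

The following consequence can be checked without solving the IB problem.

**Corollary 2.** *Assume (C) and (M). If $C(B)=\mathrm{IB}(B)$ for some $B>0$, then there are letters $z,z'$ and a function $g$ on $\mathcal X$ such that*
$$d_0(y,z)-d_0(y,z')=E[g(X)\mid Y=y]\quad\text{for all }y,$$
*and this function of $y$ is not constant.*

*Proof:* See App. D. ∎

### C. Example: A Binary Input

Suppose that the relay applies a front end $f:\mathbb R^d\to\mathbb R^m$ and then a Euclidean quantizer, so that $d_0(y,z)=\|f(y)-z\|^2$.

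**Corollary 3.** *Assume (C) with $\mathcal X=\{\pm1\}$. Let $f$ be smooth and square-integrable under $p$, and let $B>0$. Some finite $\mathcal Z\subset\mathbb R^m$ gives $C(B)=\mathrm{IB}(B)$ if and only if the soft bit $E[X|Y=y]$ is an affine function of $f(y)$.*

*Proof:* See App. D. ∎

For equiprobable BPSK, $Y=\sqrt{\mathsf{snr}}\,X+N$ with $N\sim\mathcal N(0,1)$, the only scalar front ends that qualify are the nonconstant affine images of $\tanh(\sqrt{\mathsf{snr}}\,y)$. In particular, quantizing log-likelihood ratios loses rate at every $B$.

## III. Information Bottleneck Channel with Convex Relay Cells

We now drop (M). Let $C_{\rm cvx}(B)$ be the capacity when the relay may use any partition of $\mathbb R^{nd}$ into at most $e^{nB}$ convex cells. This includes Euclidean quantization with any real codebook, as well as tree-structured quantization. Define
$$\mathrm{IB}_{\rm lc}(B)=\sup\{I(X;U): I(Y;U)\le B\},$$
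where $U$ is finite-valued and every function $y\mapsto P(U=u|Y=y)$ is log-concave.

**Theorem 4.** *Assume (C), and let every $w_x$ be log-concave. Then for every $B>0$,*
$$C_{\rm cvx}(B)\le \mathrm{IB}_{\rm lc}(B)<\mathrm{IB}(B).$$

*Proof:* See App. E. ∎

The theorem applies to every constellation of finitely many (at least two) points in Gaussian noise. For a Gaussian input, by contrast, the optimal test channel is Gaussian and hence log-concave.

## IV. Summary and Outlook

Under (C) and (M), a mismatched relay attains the IB bound exactly when its metric is layered for an optimal test channel, and superposition codebooks then suffice. If the densities in (C) are log-concave, relays with convex cells always fall short.

We have not determined $C(B)$ when it is below the IB bound. The converse moves the observation continuously, so it does not cover the discrete outputs of [1]. It would also be useful to know whether finitely many layers always suffice in Definition 2.

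## Appendix A: Notation and Preliminaries

Put $s_z=-d_0(\cdot,z)$ and $\bar s=\max_z|s_z|$. Two letters belong to the same *class* $[z]$ if $s_z-s_{z'}$ is constant. The vector $Y_{-i}$ is $Y$ without its $i$th coordinate, and $\|\cdot\|_p$ is the norm of $L^2(p)$.

We use Marton's inequality [18]: if $Q$ is a product measure on $n$ coordinates, then any $P$ can be coupled with $Q$ so that the expected number of differing coordinates is at most $\sqrt{nD(P\|Q)/2}$.

Fix $B>0$, and let $\gamma$ be the slope of a supporting line of the concave function $\mathrm{IB}$ at $B$. Equation (1) below is the self-consistency equation of [4].

**Lemma 5.** *We have $0<\gamma<1$. Let $U_n$ be test channels with $\limsup I(Y;U_n)\le B$ and $\liminf I(X;U_n)\ge \mathrm{IB}(B)$. Then there is an optimal $U$ with $I(Y;U)=B$, whose law has compact support $\mathcal U$ in the open simplex on $\mathcal X$, such that*
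$$\ell_u:=\log\frac{q_u}{p}=\frac1\gamma\sum_x\sigma_x\log u(x)-\log\Theta,\qquad \Theta=E\exp\Big(\frac1\gamma\sum_x\sigma_x\log U(x)\Big).\tag{1}$$
*Along a subsequence, there are $\mathcal U$-valued functions $\hat U_n$ of $U_n$ with $\hat U_n\to U$ in law and $E\ell_{\hat U_n}(Y)\to B$.*

*Proof:* Let $\Pi_n=P(X=\cdot\,|U_n)$, and let $(Y,U)$ be a subsequential limit in law of $(Y,\Pi_n)$. Then $P(X=\cdot\,|U)=U$, so $I(X;U)=ED(U\|P_X)\ge\mathrm{IB}(B)$. Lower semicontinuity gives $I(Y;U)\le B$, so $U$ is optimal.

If $\mathrm{IB}(B)=I(X;Y)$, then $U=\sigma(Y)$. This variable has no atoms by analyticity, which would make $I(Y;U)$ infinite. Since $\mathrm{IB}$ increases to $I(X;Y)$, we conclude that $\gamma>0$. Hence $I(Y;U)=B$, and $U$ maximizes $I(X;U)-\gamma I(Y;U)$. If $\mathrm{IB}(B)=B$, then $I(Y;U|X)=0$, and positivity of the $w_x$ would make $U$ independent of $Y$. Thus $\gamma\le \mathrm{IB}(B)/B<1$.

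For any kernel $Q$ from $Y$ to the simplex,
$$I_Q(X;U)-\gamma I_Q(Y;U)\ge E_Q\log\frac{U(X)}{P_X(X)}-\gamma ED\big(Q(\cdot|Y)\|P_U\big),$$
with equality for the optimal kernel. That kernel therefore maximizes the right side, which gives (1). Since $U$ is almost surely positive, $\Theta$ is bounded below, and so $q_u\le Cp$. It follows that $u(x)=\int\sigma_xq_u$ is bounded below on $\mathcal U$, and that $\ell_u$ is uniformly bounded. Take $\hat U_n$ to be a point of $\mathcal U$ nearest to $\Pi_n$. ∎

Applying the lemma to a constant sequence shows that the densities $q_U$ of every optimal test channel have the form (1).

Let $\mathcal P$ be the set of mixtures of the $q_u$, $u\in\mathcal U$. Its members are analytic and lie between $p/C$ and $Cp$. It is compact under locally uniform convergence, which on $\mathcal P$ coincides with convergence of $q/p$ in $L^2(p)$.

Let $p_T=pL_T$ be any $\mathcal P$-valued reverse martingale, and let $T^+$ be the next multiple of $1/N$ above $T$. Orthogonality of increments gives
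$$\int_0^\infty E\|L_T-L_{T^+}\|_p^2\,dT\le C/N.\tag{2}$$
Thus the integral in (L2) is approximated by its Riemann sums, uniformly over such martingales.

Suppose that (L2) holds. Then $E\int(q_U-p_T)v_T=0$, which rearranges to
$$E\int(q_U-p_T)s_Z=\int_0^T\!E\int(p_t-p_T)\log\frac{p_t}{p_T}\;dt\ \ge\ c\int_0^TE\|L_t-L_T\|_p^2\,dt.\tag{3}$$

**Lemma 6.** *Let $W$ be a function of $Y^n$ with at most $e^{nB}$ values, and put $R_n=I(X^n;W)/n$. Let $i$ be uniform, and regard $U_n=(i,W,X_{-i})$ as a test channel for $(X_i,Y_i)$. Then*
$$R_n\le I(X;U_n),\qquad I(Y;U_n|X)\le B-R_n,\qquad (1-\gamma)I(X;U_n)\le \mathrm{IB}(B)-\gamma R_n .$$

*Proof:* The first inequality follows from the chain rule and the independence of the $X_i$. For the second,
$$nB-nR_n\ge I(Y^n;W|X^n)\ge\sum_iI(Y_i;W|X^n).$$
The third follows by inserting the second in $I(X;U_n)\le\mathrm{IB}(B)+\gamma(I(Y;U_n)-B)$. ∎

By Fano's inequality, a reliable sequence of codes has $R\le\liminf R_n$.

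## Appendix B: Proof of Achievability for Theorem 1

Let $d_0$ be layered for an optimal $U$, with $p_T=q_U$ for $T<T_{\min}$. Fix a small $\epsilon>0$. Constants $C$ do not depend on $\epsilon$.

*a) Truncation.* The function $\omega(T)=E\|L_T-1\|_p^2$ decreases to zero. Letting $T\to\infty$ in (3) shows that it is integrable, so $T\omega(T)\to0$. Since $\log L=L-1+O((L-1)^2)$,
$$\Big|E\int(p_\Lambda-p)v_\Lambda\Big|\le C\sqrt{\omega(\Lambda)}+\Lambda\omega(\Lambda)+C\int_0^\infty\!E\int p\,|L_\Lambda-1|(L_t-1)^2\,dt .$$
The right side tends to zero by dominated convergence. Choose an integer $\Lambda>T_{\min}$ such that it and $\omega(\Lambda)$ are below $\epsilon$.

*b) Discretization.* Choose in turn a large cube $\mathcal K$, a fine grid $\Lambda=T_0>T_1>\cdots$, and fine finite-valued $\mathcal G_{T_j}$-measurable variables $V_j$, each determining its predecessor. Merge the levels with $T_j<T_{\min}$ into one last variable $V_K$, which also determines $Z$ and a fine quantization of $U$. Put
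$$\ell(y|V_j)=\log\frac{p(y|V_j)}{p(y)},\qquad \varphi(y,V_0)=E[v_\Lambda(y)-v_\Lambda(0)|V_0].$$
By (L2), (2) and equicontinuity on $\mathcal K$,
$$\Big|s_Z(y)-\varphi(y,V_0)-b(V_K)-\sum_{j=0}^Kc_j\ell(y|V_j)\Big|\le\epsilon_1(V_K)+\epsilon_2(y)\tag{4}$$
for some function $b$. Here $\sum c_j=\Lambda$, $c_K\ge T_{\min}/2$ and $\epsilon_2=C_\Lambda(1+\bar s)\mathbf 1_{\mathcal K^c}$, and both error terms have mean at most $\epsilon$. We can also ensure that
$$\Big|E\int(p(\cdot|V_0)-p)\,\varphi(\cdot,V_0)\Big|\le2\epsilon,\qquad I(X;V_K)\ge\mathrm{IB}(B)-\epsilon.\tag{5}$$

*c) Relay's codebook.* Put $I_j=I(V_j;Y)$ and take $\delta$ very small. Fix a word $v_0^n$ whose type tends to $P_{V_0}$. Below each word of level $j-1$, draw $e^{n(I_j-I_{j-1}+\delta)}$ words from $P_{V_j|V_{j-1}}$. Delete the leaves whose type is not $\delta$-close to $P_{V_K}$, and map the others to $\mathcal Z^n$. The rate is at most $B+K\delta$.

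*d) Analysis at the relay.* All claims below hold with probability tending to one.

Suppose first that $Y^n$ is drawn from $\prod_ip(\cdot|v_{0,i})$. The covering lemma [20, Lemma 3.3] says that a rate above the conditional mutual information yields a jointly typical word. Applied level by level to a fine quantization of $Y$, it gives a leaf with average score at least $Es_Z(Y)-\epsilon$. The actual $Y^n$ can be coupled coordinatewise with that sequence, with average disagreement probability at most $\sqrt\epsilon$. By Cauchy–Schwarz, the selected leaf therefore has average score at least $Es_Z(Y)-C\epsilon^{1/4}$.

For a leaf, put $\bar\ell_j=\frac1n\sum_i\ell(Y_i|v_{j,i})$. By (4), (5) and the law of large numbers, the selected leaf satisfies
$$\sum_jc_j(I_j-\bar\ell_j)\le C\epsilon^{1/4}.$$
Each $e^{n\bar\ell_j}$ has mean one. Markov's inequality and a union bound give $\bar\ell_j\le I_j+(K+1)\delta$ for all words at all levels. Hence the selected leaf has $\bar\ell_K\ge I_K-C\epsilon^{1/4}$.

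*e) Decoding.* Let $\imath(x,v)=\log\frac{P(x|V_K=v)}{P_X(x)}$, which is uniformly bounded, and put $\bar\imath=\frac1n\sum_{i,x}\sigma_x(Y_i)\imath(x,v_{K,i})$. Hoeffding's lemma and the same union bound show that all leaves satisfy
$$\bar\ell_K+\lambda\big(I(X;V_K)-\bar\imath\big)\le I_K+C\lambda^2+\epsilon,\qquad\lambda=\epsilon^{1/8}.$$
So the selected leaf has $\bar\imath\ge\mathrm{IB}(B)-C\epsilon^{1/8}$.

The decoder knows this leaf and scores each transmitter word by $\sum_i\imath(x_i,v_{K,i})$. The true word scores $n\bar\imath+o(n)$, since the $X_i$ are independent given $Y^n$. Any other word exceeds $nR'$ with probability at most $e^{-nR'}$. Hence all rates below $\mathrm{IB}(B)-C\epsilon^{1/8}$ are achieved by some fixed relay codebook. Padding with a fraction $O(K\delta)$ of unused coordinates reduces the link rate to $B$. ∎

## Appendix C: Proof of the Converse for Theorem 1

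### A. Reduction to a Product Channel

Assume $C(B)=\mathrm{IB}(B)$. By Lemma 6, there are relay codebooks with $n\to\infty$ for which both $R_n$ and $I(X;U_n)$ tend to $\mathrm{IB}(B)$. Denote the actual output vector by $Y^\circ$.

Let $a_k$ be the average of $I(X_i;W,X_J)$ over sets $J$ of size $k$ and indices $i\notin J$. This sequence is nondecreasing, its mean is $R_n$, and $a_{n-1}=I(X;U_n)$. Hence $a_k\to\mathrm{IB}(B)$ for some $k=o(n)$. Fix a set $J$ of this size that does at least as well as the average. Let $M=(W,X_J)$, with pmf $\pi$, and put $Z_i=z_i(M)$.

Apply Lemma 5 to $(i,M)$, with $i$ uniform outside $J$. We obtain an optimal $U$ and labels $U_i=U_i(M)\in\mathcal U$ whose average law tends to $P_U$, such that
$$D\Big(P_{Y^\circ|M}\,\Big\|\prod_iq_{U_i}\Big|\,\pi\Big)=I(M;Y^\circ)-E\sum_i\ell_{U_i}(Y_i^\circ)=o(n).$$
By Marton's inequality there is a vector $Y$, with law $\prod_iq_{U_i}$ given $M$, that differs from $Y^\circ$ on a set $\mathcal J$ with $E|\mathcal J|=o(n)$. Define
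$$S(m,y)=\sum_is_{z_i(m)}(y_i),\qquad \ell(m,y)=\sum_i\ell_{U_i(m)}(y_i),\qquad \psi(y)=\log\Big(1+\sum_m\pi(m)e^{\ell(m,y)}\Big).$$
The rest of the proof uses only three properties.

- **(H1)** $E\psi(Y)=o(n)$.
- **(H2)** $E[\max_mS(m,Y)-S(M,Y)]=o(n)$.
- **(H3)** There is a variable $\Omega$ with $H(\Omega)=o(n)$ such that, simultaneously for all sets $\mathcal D$, $M$ is a function of $(\Omega,\mathcal D,Y_{\mathcal D^c},[Z]_{\mathcal D})$.

For (H1), Jensen's inequality gives $E\psi(Y^\circ)\le\log2$, and $\psi$ has bounded differences. For (H2), the gap vanishes at $Y^\circ$, and changing $y_i$ to $y_i'$ moves each score by at most $\bar s(y_i)+\bar s(y_i')$. Cauchy–Schwarz then applies.

For (H3), take $\Omega=(\mathcal J,Z_{\mathcal J},X_J)$. Among codewords with the given classes on $\mathcal D\cup\mathcal J$, the relay's choice depends only on the samples outside $\mathcal D\cup\mathcal J$, where $Y^\circ=Y$.

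### B. An Approximate Form of the Condition

Fix a smooth bump function $\chi:\mathbb R^d\to[0,1]$. Consider the Markov process that jumps from $y$, at rate $\chi(y)$, to a fresh sample of $p_\chi=p\chi/\int p\chi$. Densities evolve by $\mathcal Lq=p_\chi\int\chi q-\chi q$, and $\mathcal Lp=0$. When $q$ and $q'$ both evolve, $D(q\|q')$ decreases at the rate
$$\mathcal E(q,q')=\iint\chi(y)q'(y)p_\chi(y')\Big[\varrho(y)\log\frac{\varrho(y)}{\varrho(y')}-\varrho(y)+\varrho(y')\Big]dy\,dy',\qquad\varrho=\frac q{q'} .$$
On $\mathcal P^2$ this function is continuous, and by analyticity it vanishes only when $q=q'$. By compactness, for each $\epsilon'>0$ there is a constant with
$$D(q\|q')\le\epsilon'+C_{\epsilon'}\,\mathcal E(q,q')\qquad(q,q'\in\mathcal P).\tag{6}$$

Fix smooth, compactly supported functions $e_1,e_2,\dots$ of integral zero, such that a continuous function orthogonal to all of them is constant. Fix $r_0$ such that the vectors $(\int e_\nu s_z)_{1\le\nu\le r_0}$ distinguish the classes.

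**Proposition 7.** *There are constants $T_*,C_*>0$ with the following property. For all integers $r\ge r_0$, $\Lambda\ge1$ and all $\delta>0$, some probability space carries variables $U\in\mathcal U$ and $Z\in\mathcal Z$, a decreasing family $(\mathcal F_T)_{0\le T\le\Lambda}$, and an $\mathcal F_\Lambda$-measurable vector $A$. The law of $U$ is $\delta$-close to $P_U$ in the Prokhorov metric and, with $p_T=pL_T=E[q_U|\mathcal F_T]$,*
$$E\Big|\int e_\nu\Big(s_Z-\int_0^\Lambda\log L_T\,dT\Big)-A_\nu\Big|\le\delta\qquad(1\le\nu\le r),\tag{7}$$
$$\int_0^\Lambda E\,\mathcal E(p_T,p)\,dT\le C_*,\tag{8}$$
$$\int_0^{T_*}E\,\mathcal E(q_U,p_T)\,dT\le\delta.\tag{9}$$

We first deduce the converse. Take $r=\Lambda=1/\delta\to\infty$. For rational $T$, the variables $U$, $Z$, $p_T$ and $v_{T,\nu}=\int e_\nu v_T$ take values in compact spaces, so they converge jointly in law along a subsequence. In the limit, let $\mathcal G_T$ be generated by the $p_{T'}$ and $v_{T',\nu}$ with rational $T'\ge T$.

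By (7), before the limit $v_{T,\nu}$ is within $\delta$ in mean of an $\mathcal F_T$-measurable variable. Testing $q_U-p_T$ against continuous functions of finitely many generators therefore shows that $p_T=E[q_U|\mathcal G_T]$ in the limit. We use this formula to define $p_T$ for real $T$.

By (2), the identity $v_{T,\nu}=\int e_\nu v_T$ survives the limit. Hence (L2) holds for rational $T$. It then holds for all $T$, since $v_T=v_{T'}+\int_T^{T'}\log L_t\,dt$ for $T'>T$.

Finally, $ED(p_T\|p)$ is nonincreasing in $T$, and $ED(q_U\|p_T)$ is nondecreasing. So (6) and (8) give $p_T\to p$, while (6) and (9) give $p_T=q_U$ for $T<T_*$. This is (L1). ∎

### C. Proof of Proposition 7

We choose the parameters
$$\delta,\quad\epsilon,\quad1/N,\quad a,\quad\theta,\quad t_0,\quad\beta_0,\quad t_1,\quad1/n$$
in this order, each sufficiently small given the earlier ones. Constants $C$ may depend on $r$ and $\Lambda$, but on none of these parameters. Constants in $O(\cdot)$ may also depend on $\delta,\epsilon,N,a$. It suffices to prove (7) and (9) with $C\delta$ in place of $\delta$.

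**Step 1: Linearization.** Put $e_0^u=\mathcal Lq_u$ and $e^u_\nu=e_\nu$ for $1\le\nu\le r$. These functions have compact support and integral zero. Iterated integration gives compactly supported vector fields $\xi_\nu^u$, smooth uniformly in $u$, with $-\operatorname{div}(q_u\xi^u_\nu)=e^u_\nu$. Let $\mathcal K$ be a cube containing all these supports in its interior. For small $x\in\mathbb R^{r+1}$, the map $y\mapsto y+\xi^u(y)x$ carries $q_u$ to
$$q_u+x\cdot e^u+\text{an error bounded by }C|x|^2\mathbf 1_{\mathcal K}.\tag{10}$$

Define
$$\Phi(y)=\delta\log\sum_m\pi(m)\,e^{\ell(m,y)+S(m,y)/\delta}.$$
The gap $\Gamma=\Phi(Y)-S(M,Y)-\delta\ell(M,Y)-\delta\log\pi(M)$ is at most the gap in (H2) plus $-\delta\log P(M|Y)$. By (H3) with $\mathcal D=\emptyset$, we have $H(M|Y)=o(n)$. Hence $E\Gamma=o(n)$.

Each $F\in\{\psi,\Phi\}$ has the form $\tau\log\sum_m\exp\{(b_m+\sum_i\phi_{m,i}(y_i))/\tau\}$. For $x=(x_1,\dots,x_n)$, let $\hat F(x)$ be the change in $F(Y)$ when every $\phi_{m,i}(Y_i)$ is increased by $\nabla\phi_{m,i}(Y_i)\cdot\xi^{U_i}(Y_i)x_i$. Then $\hat F$ is convex, $\hat F(0)=0$, and $|\partial\hat F/\partial x_{i,\nu}|\le c_\nu$, where $c_\nu$ does not depend on $r$, $\Lambda$ or $\delta$.

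Suppose that $\tilde Y_i=Y_i+\xi^{U_i}(Y_i)x_i$, except on an event of probability $\epsilon_i$ on which both points lie in $\mathcal K$. Taylor's formula gives
$$|EF(\tilde Y)-EF(Y)-E\hat F(x)|\le C\sum_i\big(E|x_i|^2+\epsilon_i\big).\tag{11}$$

**Step 2: A concave program.** A *field* is a random $x$ in which each $x_i$ is a function of $(M,Y_{-i})$. Fields form a Hilbert space under $\langle x,x'\rangle=\frac1nE\sum_ix_i\cdot x_i'$. Let $b$ be the constant field $(1,0,\dots,0)$, and let $\mu_i=\int e^{U_i}(s_{Z_i}+\delta\ell_{U_i})$.

For $1\le j\le N(\Lambda+1)$ put $T_j=j/N$. Let $F_j=\psi$ if $T_j\le\Lambda$, and $F_j=\Phi$ otherwise. Write $\mathsf F_j(x)=E\hat F_j(x)/n$ and $\sum'=\frac1N\sum$. Define
$$G_{t,\eta}(g)=\langle\mu,g\rangle-{\sum_j}'\ \frac{\mathsf F_j(t(g+T_jb))}{t}-\frac\eta2\|g\|^2,\qquad V_n(t,\eta)=\max_gG_{t,\eta}(g).$$
The function $G_{t,\eta}$ is strongly concave in $g$ and nonincreasing in $t$ and $\eta$.

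Clearly $G_{t,\eta}(0)\ge-C$. For $T_j\le\Lambda$ we have $\mathsf F_j\ge-E\psi(Y)/n$. For $T_j>\Lambda$, keeping only the term $m=M$ and integrating by parts gives $\mathsf F_j(x)\ge\langle\mu,x\rangle-E\Gamma/n$. Hence $|V_n(t,\eta)|\le C+o(1)$. Pass to a subsequence along which $V_n$ has a limit $V$ at all rational arguments, and put $V(0,\eta)=\lim_{t\downarrow0}V(t,\eta)$.

Since $\sum1/l$ diverges, there is an integer $l\ge\log_2(1/\delta)$, bounded in terms of $\delta$ and $C$ alone, such that $\eta=2^{-l}$ satisfies
$$V(0,\eta/2)-V(0,\eta)\le\delta/l .$$
Fix this $\eta$. The bound on $l$ lets us take $\epsilon$ and all later parameters small relative to $\eta$.

Let $g$ and $g^*$ maximize $G_{t_0,\eta}$ and $G_{t_1,\eta}$, and let $k_j$ be the gradient of $\mathsf F_j$ at $t_1(g^*+T_jb)$. Then
$$\mu-{\sum_j}'k_j=\eta g^*.\tag{12}$$
This equation and its analogue for $g$ give $|g_i|,|g_i^*|\le C/\eta$.

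The number $\Delta=V_n(t_1,\eta)-V_n(t_0,\eta)$ is arbitrarily small when $t_0$ is small and $n$ is large. Strong concavity gives $\eta\|g-g^*\|^2/2\le\Delta$. Also $\eta\|g\|^2/4\le V_n(t_0,\eta/2)-V_n(t_0,\eta)$. Thus we can ensure that
$$\eta\|g^*\|^2\le9\delta/l.\tag{13}$$

Put $x^j=g+T_jb$. The nonnegative numbers $\mathsf F_j(t_0x^j)/t_0-\mathsf F_j(t_1x^j)/t_1$ have sum at most $N\Delta$. By convexity, $\mathsf F_j(t_1x^j)/t_1\le\langle k_j,x^j\rangle+C\|g-g^*\|$. So we can also ensure that
$$\mathsf F_j(tx^j)\le t\langle k_j,x^j\rangle+t\theta\qquad(0<t\le t_0).\tag{14}$$

**Step 3: A sparse window.** Give the coordinates i.i.d. uniform marks $\zeta_i\in[0,1]$. For a $\beta\le\beta_0$ chosen below, put
$$\alpha=a\theta\beta,\qquad\mathcal S=\{i:\zeta_i\le\beta\},\qquad\mathcal A=\{i:\zeta_i\le\alpha\}.$$
We replace $g$ and $k_j$ by variables that do not depend on $Y_{\mathcal S}$.

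Obtain $Y'$ from $Y$ by resampling the coordinates in $\mathcal S$ given $M$, and let $g'_i=g_i(M,Y'_{-i})$. The pair $(M,Y')$ has the law of $(M,Y)$, and the resampling changes $\mathsf F_j$ by $O(\beta)$. So $g'$ is on average within $O(\beta/t_0)$ of maximizing $G_{t_0,\eta}$. By strong concavity, $\|g'-g\|\le\theta$. Since $g'_i-g_i$ does not involve $\zeta_i$,
$$E\sum_{i\in\mathcal S}|g_i'-g_i|\le\theta\beta n.\tag{15}$$

Let $k^\rho_{j,i}$ be the conditional expectation of $k_{j,i}$ given $M$, a random set of density $\rho$, and the samples outside that set. The quantity $Q(\rho)=\sum_j\|k_j^\rho\|^2$ is nonincreasing in $\rho$ and at most $CN$. Hence one of the numbers $\beta_0(a\theta^2)^h$, $0\le h\le CN/\theta^2$, can be taken as $\beta$ so that
$$Q(\theta\alpha)-Q(\beta)\le\theta^2.\tag{16}$$
This list does not depend on $t_1$ or $n$, so we may assume $t_1\le\theta^2\beta$. For $i\in\mathcal S$, put $\bar k_{j,i}=E[k_{j,i}|M,\mathcal S,Y_{\mathcal S^c}]$.

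**Step 4: Degraded observations.** Given $M^+=(M,\zeta,Y')$, generate the following variables independently across coordinates.

- For $i\in\mathcal S\setminus\mathcal A$, draw $Y_i^0$ from $q_{U_i}+\theta g_i'\cdot e^{U_i}$. Run the jump process for time $\theta T$ to obtain $Y_i^T$, whose density is
$$q_{U_i}+\theta(g_i'+Tb)\cdot e^{U_i}+O(\theta^2)\mathbf 1_{\mathcal K}.\tag{17}$$
For all other $i$, put $Y_i^T=Y_i$.
- For $i\in\mathcal A$, let $\Xi_i$ be a rounding of $(U_i,(\bar k_{j,i})_j)$ to precision $\epsilon$. Let the *pin* $O_i$ consist of $\Xi_i$ and one sample from each density $q_{U_i}\pm\epsilon e_\nu^{U_i}$.

Let $\mathcal H_{T,\rho}$ be generated by $\zeta$, the vectors $Y^{T'}_{\mathcal A^c}$ with $T'\ge T$, and the pins with marks below $\rho$. For $i\in\mathcal A$ define
$$p_{T,i}=E[q_{U_i}|\mathcal H_{T,\zeta_i}],\qquad p^\circ_{T,i}=E[q_{U_i}|\mathcal H_{T,0}].$$
The probability space in the proposition is that of a random coordinate of $\mathcal A$, with expectation $\mathbb E=\frac1{\alpha n}E\sum_{i\in\mathcal A}$. On it, $\mathcal F_T$ is generated by $i$ and $\mathcal H_{T,\zeta_i}$, and we drop the index $i$. The law of $U$ is the average law of the $U_i$, as required.

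Let $O$ and $O'$ be collections of pins, or $M$ itself. Differentiating one coordinate at a time gives
$$-\frac d{dT}I(O;Y^T_{\mathcal S\setminus\mathcal A}\,|\,O',\zeta,Y_{\mathcal S^c})=\theta\,E\sum_{i\in\mathcal S\setminus\mathcal A}\mathcal E\big(f_i^{O,O'},f_i^{O'}\big).\tag{18}$$
Here each $f_i$ is the density of $Y_i^T$ given the indicated variables, $\zeta$ and $Y^T_{\mathcal A^c\setminus i}$. It is within $O(\theta)$ of the corresponding conditional mean of $q_{U_i}$.

The mark $\zeta_i$ affects the other coordinates only through the event $i\in\mathcal S$. So, when the pins with marks below $\rho$ are used, these conditional means have the same law as for a coordinate of $\mathcal A$ with mark $\rho$. We call this property *exchangeability*.

Take $O$ to be those pins and $O'$ empty. The pins carry at most $C_{\epsilon,N}\alpha n$ nats about $M^+$. Integrating (18) and averaging over $\rho\in[0,\alpha]$ gives
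$$\int_0^{\Lambda+1}\mathbb E\,\mathcal E(p_T,p_T^\circ)\,dT\le C_{\epsilon,N}\,a+O(\theta).$$
Put $\iota_T=\mathbb ED(p_T\|p_T^\circ)=\mathbb ED(p_T\|p)-\mathbb ED(p^\circ_T\|p)$. This is a difference of two bounded monotone functions of $T$, so its Riemann sum is within $C/N$ of its integral. By (6), we can ensure that
$${\sum_j}'\ \iota_{T_j}\le\epsilon^8.\tag{19}$$

**Step 5: A lower bound on the effect of a perturbation.** Fix $j$ and write $T=T_j$, $F=F_j$. For $i\in\mathcal A$, let $h_i\in\mathbb R^{r+1}$ satisfy $\|h_i\|_1\le1$ and be determined by $\Xi_i$ and $\mathcal H_{T,\zeta_i}$. Let $\tilde Y$ equal $Y^T$ off $\mathcal A$. For $i\in\mathcal A$, select $\tilde Y_i$ at random among the samples in $O_i$, with probabilities depending only on $h_i$, so that its conditional density is $q_{U_i}+\epsilon h_i\cdot e^{U_i}$. We claim that
$$EF(\tilde Y)-EF(Y^T)\ge\alpha n\epsilon\,\big(\mathbb E[h\cdot\bar k_j]-C\epsilon\big).\tag{20}$$

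By (10) and (17), we can couple each $Y_i^T$, $i\in\mathcal S\setminus\mathcal A$, with the displacement of $Y_i$ by $\theta(g_i'+Tb)$, with failure probability $O(\theta^2)$. Then (11) and (15) give
$$EF(Y^T)-EF(Y)\le E\hat F(\theta x^j\mathbf 1_{\mathcal S})+O(\theta^2)\beta n.$$
The set $\mathcal S$ is independent of $(M,Y)$. Move its expectation inside the logarithm in $\hat F$ by Jensen's inequality, and use $1+\beta(e^{z}-1)\le e^{\beta z+\beta z^2}$ for $|z|\le1$. This bounds the right side by $n\mathsf F_j(\theta\beta x^j)+O(\theta^2)\beta n$. By (14),
$$EF(Y^T)-EF(Y)\le\theta\beta n\langle k_j,x^j\rangle+O(\theta^2)\beta n.\tag{21}$$

Next, in increasing order of the marks in $\mathcal A$, couple $\tilde Y_i$ with the displacement of $Y_i$ by $\epsilon h_i$, with failure probability at most $C\epsilon^2$. Apply (11), and bound $\hat F$ from below by its tangent plane at $t_1(g^*+Tb)$. The intercept of this plane is $O(t_1)n$. Denoting its slopes by $\partial_i\hat F$ and using (15), we get
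$$EF(\tilde Y)-EF(Y)\ge\theta\beta n\langle k_j,x^j\rangle+\epsilon E\sum_{i\in\mathcal A}h_i\cdot\partial_i\hat F-C\epsilon^2\alpha n-O(\theta^2)\beta n.\tag{22}$$

In this coupling, $h_i$ does not depend on the coordinates of $Y$ with marks in $[\zeta_i,\alpha]$. So $\partial_i\hat F$ may be replaced by $k_{j,i}^{\alpha-\zeta_i}$. Except with probability $\theta$, we have $\alpha-\zeta_i\ge\theta\alpha$. In that case (16) and Pythagoras' theorem put $k_{j}^{\alpha-\zeta_i}$ within $\theta$ of $\bar k_j$ in $L^2$. Subtracting (21) from (22) proves (20), because $\theta^2\beta=\theta\alpha/a$.

**Step 6: Identifying the gradients.** We now bound the left side of (20) from above.

Suppose first that $T\le\Lambda$, so that $F=\psi$, and condition on $\zeta$. Since $\int e^\psi p^n=2$,
$$E\psi(\tilde Y)\le D(P_{\tilde Y}\|p^n)+\log2.$$
Since $\psi\ge\log(P_Y/p^n)$,
$$E\psi(Y^T)\ge D(P_{Y^T}\|p^n)-D(P_{Y^T}\|P_Y)\ge D(P_{Y^T}\|p^n)-O(\theta^2)|\mathcal S|,$$
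where the last step uses (17) and convexity.

The vectors $\tilde Y$ and $Y^T$ agree off $\mathcal A$. Apply the chain rule on $\mathcal A$. For $\tilde Y$, condition in addition on the earlier pins. For $Y^T$, drop the conditioning on the earlier coordinates of $\mathcal A$. With $\bar e=\mathbb E[h\cdot e^U|\mathcal F_T]$, this gives
$$E\psi(\tilde Y)-E\psi(Y^T)\le\alpha n\big(\mathbb ED(p_T+\epsilon\bar e\,\|p)-\mathbb ED(p^\circ_T\|p)+\epsilon^2\big).$$
Put $\kappa_j=\int e^U\log L_T$. By Taylor's formula, the right side is at most $\alpha n(\iota_T+\epsilon\mathbb E[h\cdot\kappa_j]+C\epsilon^2)$.

Compare this with (20). Choose $h$ to be the signed coordinate vector at the largest entry, in absolute value, of $\bar k_j-\kappa_j$, computed from the rounded values in $\Xi$. We obtain
$$\mathbb E|\bar k_j-\kappa_j|\le C(\epsilon+\iota_T/\epsilon).\tag{23}$$

Now suppose that $T>\Lambda$, so that $F=\Phi$, and use only the entries $\nu\ge1$. Let $\hat k$ be the rounded $\bar k_j$. Put $\kappa_j=\mathbb E[\hat k|\mathcal F_T]$ and $h=(\hat k-\kappa_j)/C$. Then $\bar e=0$.

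Condition on $\zeta$ and $Y^T_{\mathcal A^c}$. By the same chain rule, the law of $\tilde Y_{\mathcal A}$ has mean divergence at most $\alpha n\iota_T$ from $\prod_ip^\circ_{T,i}$. So does the law of $Y^T_{\mathcal A}$, which is the case $h=0$. Marton's inequality and Cauchy–Schwarz give
$$|E\Phi(\tilde Y)-E\Phi(Y^T)|\le C\alpha n\,\iota_T^{1/4}.$$
Comparing with (20),
$$\mathbb E|\bar k_j-\kappa_j|^2\le C(\epsilon+\iota_T^{1/4}/\epsilon).\tag{24}$$

**Step 7: Proof of (7) and (8).** Take conditional expectations in (12) given $(M,\mathcal S,Y_{\mathcal S^c})$. By (13),
$$\mu={\sum_j}'\ \bar k_j+\eta\bar g,\qquad\mathbb E|\eta\bar g|^2\le9\eta\delta/l.\tag{25}$$
By (19), (23) and (24), replacing each $\bar k_j$ by $\kappa_j$, in the entries where $\kappa_j$ is defined, costs at most $C\sqrt\epsilon$ in mean. Together with (2), the entries $\nu\ge1$ of (25) give (7), with $A=\sum'_{T_j>\Lambda}\kappa_j$.

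For the entry $\nu=0$, note that
$$\mathbb E\int e_0^U\log L_T=\mathbb E\int\mathcal Lp_T\,\log L_T=-\mathbb E\,\mathcal E(p_T,p).$$
The left side of (25) and the levels $T_j>\Lambda$ each contribute at most $c_0$. This gives (8) with $C_*=2c_0+1$.

**Step 8: Proof of (9).** It remains to show that a small degradation leaves $q_U$ known. We first show that it leaves the class of $Z$ known, and then use (H3).

Let $\varsigma$ be the least sup-distance between the vectors $(\int e_\nu s_z)_{1\le\nu\le r_0}$ of different classes. Fix $T_*$, the reciprocal of an integer, with $T_*c_\nu\le\varsigma/10$ for $\nu\le r_0$, and take $NT_*$ to be an integer. The entries $1\le\nu\le r_0$ of $\sum'_{T_j>T_*}\kappa_j$ are $\mathcal F_{T_*}$-measurable. By (25), they differ from $\int e_\nu s_Z$ by at most $\varsigma/5+|\eta\bar g|$, plus an error of mean $C\sqrt\epsilon$.

Hence $[Z]$ can be guessed from $\mathcal F_{T_*}$ with error probability at most $C\eta\delta/l$. Since $\log(l/(\eta\delta))\le Cl$, Fano's inequality gives
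$$H([Z]\mid\mathcal F_{T_*})\le C\eta\delta.\tag{26}$$

By (17), the density $\tilde q_i$ of $Y_i^{T_*}$ given $M^+$ satisfies $(1-\lambda)\tilde q_i\le q_{U_i}$ with $\lambda=C\theta/\eta$. Let $\mathcal D$ contain $\mathcal A$ and, independently, each $i\in\mathcal S\setminus\mathcal A$ with probability $\lambda$. Starting from $Y^{T_*}$, redraw the coordinates in $\mathcal D\setminus\mathcal A$ from $(q_{U_i}-(1-\lambda)\tilde q_i)/\lambda$, and those in $\mathcal A$ from $q_{U_i}$.

The resulting vector has, jointly with $M$, the same law as $Y$, so (H3) applies to it. Moreover, $\mathcal D$ is independent of $M$ and of the observations given $\zeta$. Therefore, for $\rho\le\alpha$,
$$H(M|\mathcal H_{T_*,\rho})\le H(\Omega)+H([Z]_{\mathcal D}\,|\,\mathcal H_{T_*,\rho},\mathcal D).$$
Bound the last entropy coordinate by coordinate, and average over $\rho$. By exchangeability and (26), the average is at most
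$$o(n)+\alpha n\log|\mathcal Z|+C\lambda\beta n\,\eta\delta\le C\delta\,\theta\beta n .$$

On the other hand, apply (18) with $O=M$ and with $O'$ the pins with marks below $\rho$. Integrating over $[0,T_*]$ shows that the average of $H(M|\mathcal H_{T_*,\rho})$ is at least
$$\theta(\beta-\alpha)n\Big(\int_0^{T_*}\mathbb E\,\mathcal E(q_U,p_T)\,dT-O(\theta)\Big).$$
Comparing the two bounds proves (9). ∎

## Appendix D: Proof of Corollaries 2 and 3

*Corollary 2.* Take the layered structure given by Theorem 1. If $[Z]$ is $\mathcal G_T$-measurable, the left side of (3) vanishes, so $p_T=q_U$ by (L1). Since $p_T\to p$ and $I(Y;U)>0$, the supremum $\bar T$ of such $T$ is finite. We set $\bar T=0$ if there is no such $T$.

For $T>\bar T$, take two copies of the structure that are conditionally independent given $\mathcal G_T$. With positive probability, their letters $Z,Z'$ lie in different classes. By (L2),
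$$s_Z-s_{Z'}=\bar T(\ell_U-\ell_{U'})+\text{const}+O(T-\bar T)$$
uniformly in $y$. By (1), the first two terms lie in the finite-dimensional span of the $\sigma_x$. Let $T\downarrow\bar T$. As $\mathcal Z$ is finite, some nonconstant difference $s_z-s_{z'}$ lies in that span. ∎

*Corollary 3.* Differences of the metric are affine in $f$, and every posterior mean is affine in the soft bit. So necessity follows from Corollary 2.

For sufficiency, take an optimal $U$ as in Lemma 5, and use (1) to define $\ell_u$ for all $u\in(0,1)$. The function $u\mapsto\int pe^{\ell_u}$ is analytic, equals one on the compact set $\mathcal U$, and tends to zero as $u\to0$. Hence $\mathcal U$ is finite.

If the soft bit is affine in $f$, then (1) lets us choose a letter $z_u$ for each $u\in\mathcal U$ such that $-\|f(y)-z_u\|^2-\ell_u(y)$ is the sum of a function of $y$ and a function of $u$. Put $Z=z_U$. Let $\mathcal G_T=\sigma(U)$ for $T<1$, and let $\mathcal G_T$ be trivial for $T\ge1$. Then (L1) and (L2) hold, and Theorem 1 applies. ∎

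## Appendix E: Proof of Theorem 4

Let $K_w$ be the cell of index $w$. Then
$$P(W=w\mid X_{-i}=x_{-i},Y_i=y)=\int\mathbf 1_{K_w}(y,y_{-i})\prod_{k\ne i}w_{x_k}(y_k)\,dy_{-i}.$$
Marginals of log-concave functions are log-concave [19]. So the test channel $U_n$ of Lemma 6 has log-concave transition probabilities.

If $I(Y;U_n)\le B$, then $R_n\le\mathrm{IB}_{\rm lc}(B)$ by Lemma 6. Otherwise, output $U_n$ with probability $\lambda=B/I(Y;U_n)$ and an erasure symbol with probability $1-\lambda$. This test channel is again log-concave, has rate $B$, and conveys
$$\lambda I(X;U_n)=B-\lambda I(Y;U_n|X)\ge R_n$$
nats about $X$. This proves $C_{\rm cvx}(B)\le\mathrm{IB}_{\rm lc}(B)$.

Suppose now that $\mathrm{IB}_{\rm lc}(B)=\mathrm{IB}(B)$, and apply Lemma 5 to a maximizing sequence $U_n$ of log-concave test channels. Then
$$ED(P_{Y|U_n}\|q_{\hat U_n})=I(Y;U_n)-E\ell_{\hat U_n}(Y)\to0 .$$
Since $\hat U_n\to U$ in law, each $e^{\ell_u}$ with $u\in\mathcal U$ is an almost everywhere limit of log-concave functions. Being continuous, $\ell_u$ is therefore concave. It is also bounded on $\mathbb R^d$, so it is constant. This gives $I(Y;U)=0$, which contradicts $I(Y;U)=B>0$. ∎
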